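# One Coupling Is Enough: A Short Proof of Descent for Low-Rank Gaussian Transport Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank covariance factors can be aligned to a target by decreasing the Wasserstein-2 distance between the corresponding Gaussians. Na and Dy (2026) introduced the ITSPACE update for this task and proved a sufficient-decrease inequality for it. We give a short proof that starts from the definition of the distance. The polar certificate used by the update is the cross-covariance of an optimal coupling, and reusing that coupling after the step reduces the theorem to a difference of squares. The argument needs no closed form for the Gaussian distance, no nuclear norm or singular value decomposition, and no proximal surrogate. It covers singular targets, rank-deficient factors and every step size $\alpha\in(0,2)$, and it gives the optimal constant $\alpha(2-\alpha)$ in place of $\alpha$.

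## 1 Introduction

Learning systems often summarize a feature distribution by its covariance and store that covariance as $X=YY^\top$ for a thin factor $Y$. Adapting to a new domain then means moving $Y$ so that $X$ approaches a target $\Sigma_\star$. A natural measure of progress is the Bures–Wasserstein (BW) objective

$$F(Y)=W_2^2\big(\mathcal N(0,YY^\top),\,\mathcal N(0,\Sigma_\star)\big).$$

This paper concerns the main guarantee for ITSPACE (Na and Dy, 2026). The method computes a matrix $B_k$ from a polar factor and moves the current iterate $Y_k$ a fraction $\alpha\in(0,1)$ of the way toward it. For positive definite $\Sigma_\star$, Theorem 4.2 of Na and Dy states that

$$F(Y_k)-F(Y_{k+1})\;\ge\;\frac1\alpha\|Y_{k+1}-Y_k\|_F^2\;=\;\alpha\|B_k-Y_k\|_F^2. \tag{1}$$

Their proof is not long, but it has several layers. It takes the closed form of the Gaussian distance, extended to singular covariances, and rewrites it with a nuclear norm. It then uses duality to build a quadratic majorizer, adds a proximal term, and completes the square around the minimizer of the sum.

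These layers can be removed. The closed form is obtained by solving a maximization over cross-covariances, and nuclear-norm duality turns its value back into that maximization. The update is already defined by a maximizer, so the value is never needed. We keep the coupling that the maximizer describes and compare its cost before and after the step.

We make two contributions.

- **A proof from the definition.** We prove (1) using one coupling and one line of algebra. The complete argument is in Appendix A.1. It has no auxiliary lemmas and uses only textbook facts about Gaussian vectors.
- **The optimal constant, under fewer hypotheses.** The same argument gives $\alpha(2-\alpha)$ for every positive semidefinite (PSD) target and every $\alpha\in(0,2)$, and it handles inexact certificates. We show that this constant cannot be increased.

## 2 Background and Related Work

### 2.1 Couplings vs. the Closed Form

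For laws $\mu,\nu$ on $\mathbb R^d$ with finite second moments,

$$W_2^2(\mu,\nu)=\inf\big\{\mathbb E\|x-v\|^2:\ x\sim\mu,\ v\sim\nu\big\}, \tag{2}$$

where the infimum is over all joint laws, or couplings, of $(x,v)$. For centered Gaussians with covariances $X$ and $\Sigma_\star$, its value is

$$\operatorname{tr}X+\operatorname{tr}\Sigma_\star-2\operatorname{tr}\big(\Sigma_\star^{1/2}X\Sigma_\star^{1/2}\big)^{1/2} \tag{3}$$

(Dowson and Landau, 1982; Olkin and Pukelsheim, 1982). Classical derivations of (3) first describe the admissible cross-covariances through a PSD block matrix, or equivalently through a contraction; see Bhatia et al. (2019, Sections 2–3). We borrow and reprove this first step, and we omit the evaluation that follows it.

### 2.2 Barycenter Steps vs. Low-Rank Factor Steps

Reusing an optimal coupling after an update is an established idea. Álvarez-Esteban et al. (2016, Proposition 3.3) prove descent of their barycenter iteration in this way, and their proof is the closest model for ours. Afham (2026, Appendix B) proves unit-step descent for positive definite matrices by a variance identity for aligned square roots, using the Procrustes form of the distance. Maunu et al. (2023, Lemma 14) obtain a descent lemma at low rank from the nonnegative curvature of Wasserstein space. Alternating between transport and regression is also used to train generative models (Chen et al., 2019; arXiv:2612.10032, 2026).

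Those results concern other iterations. Our observation is that an ITSPACE certificate specifies an optimal coupling of the *latent* Gaussian vectors, so the same principle applies to it directly. Coupling the latent vectors avoids any need for a transport map, which does not exist when the current covariance has lower rank than the target.

### 2.3 Surrogate Descent vs. Direct Comparison

Once (3) and nuclear-norm duality are available, ITSPACE with $\alpha\le1$ is an instance of the difference-of-convex algorithm (Pham Dinh and Le Thi, 1997). That algorithm decreases $f_1-f_2$ by at least $\frac{\mu_1+\mu_2}{2}$ times the squared step, where $\mu_i$ is the strong convexity modulus of $f_i$; see Rotaru et al. (2024). The splitting

$$f_1=\tfrac1\alpha\|Y\|_F^2+\operatorname{tr}\Sigma_\star,\qquad f_2=\big(\tfrac1\alpha-1\big)\|Y\|_F^2+2\|\Sigma_\star^{1/2}Y\|_*$$

yields the constant $\alpha(2-\alpha)$. So does the proof of Na and Dy, if one retains the proximal term at the new iterate.

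The improved constant is therefore implicit in known arguments, and our last line of algebra is the familiar one behind them. The simplification lies in what precedes that line: we need neither the closed form and duality nor a splitting or surrogate.

## 3 The ITSPACE Update

### 3.1 Problem Setup and Notation

Fix integers $d,r\ge1$ and a PSD matrix $\Sigma_\star\in\mathbb R^{d\times d}$, and put $S=\Sigma_\star^{1/2}$. Write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. A *contraction* is a matrix $Q\in\mathbb R^{d\times r}$ with operator norm $\|Q\|_2\le1$.

**Update.** From any $Y_0\in\mathbb R^{d\times r}$, the iteration is

$$Q_k\in\arg\max_{\|Q\|_2\le1}\langle Q,SY_k\rangle,\qquad B_k=SQ_k,\qquad Y_{k+1}=Y_k+\alpha(B_k-Y_k). \tag{4}$$

A maximizer exists by compactness. Na and Dy call it an exact polar certificate and write $Q_k=\operatorname{polar}(SY_k)$. We allow any maximizer, including one whose columns are not orthonormal.

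**Step size.** Na and Dy set $\alpha=2\lambda/(1+2\lambda)$ for a proximal weight $\lambda>0$, which gives $\alpha\in(0,1)$. We allow $\alpha\in(0,2)$.

### 3.2 Reading the Update as a Regression

This subsection explains the idea; the proof does not depend on it.

**The certificate is a coupling.** Generate the current Gaussian as $Y_kz$ and the target as $Sg$, with $z$ and $g$ standard normal. The cost of this coupling depends on the joint law of $(z,g)$ only through $\mathbb E[gz^\top]$, which can be any contraction. Choosing $Q_k$ in (4) is therefore the same as choosing an optimal coupling.

**The step is a least-squares step.** Under that coupling, $B_k$ is the regression coefficient of $Sg$ on $z$. For every factor $Y$,

$$\mathbb E\|Yz-Sg\|^2=\|Y-B_k\|_F^2+\mathbb E\|B_kz-Sg\|^2 .$$

The update multiplies the first term by $(1-\alpha)^2$ and leaves the second unchanged. The fraction removed is $1-(1-\alpha)^2=\alpha(2-\alpha)$.

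## 4 Theoretical Properties

We use the notation of Section 3.1 throughout. The proofs are in Appendix A.

### 4.1 Sufficient Descent

**Theorem 4.1 (Sufficient BW Descent).** *Let $\Sigma_\star$ be PSD and $\alpha\in(0,2)$. Every sequence generated by (4) satisfies*

$$F(Y_k)-F(Y_{k+1})\;\ge\;\alpha(2-\alpha)\|B_k-Y_k\|_F^2\;=\;\frac{2-\alpha}{\alpha}\|Y_{k+1}-Y_k\|_F^2. \tag{5}$$

*In particular, $F(Y_{k+1})\le F(Y_k)$ for all $k$.*

For $\alpha\in(0,1)$ we have $2-\alpha>1$, so (5) implies (1). The theorem thus contains Theorem 4.2 of Na and Dy in full. Summing over $K$ steps gives

$$\sum_{k=0}^{K-1}\|Y_{k+1}-Y_k\|_F^2\le\frac{\alpha}{2-\alpha}\big(F(Y_0)-F(Y_K)\big).$$

### 4.2 Inexact Certificates

An approximate maximizer describes a nearly optimal coupling, so the same comparison applies.

**Proposition 4.2 (Inexact Descent).** *Suppose that $Q_k$ in (4) is replaced by a contraction whose objective value is within $\varepsilon_k$ of the maximum, and that $B_k$ and $Y_{k+1}$ are formed from it. Then*

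$$F(Y_k)-F(Y_{k+1})\ge\alpha(2-\alpha)\|B_k-Y_k\|_F^2-2\varepsilon_k .$$

This implies Proposition 4.3 of Na and Dy, as well as the refinement in their appendix.

### 4.3 Optimality of the Constant

**Proposition 4.3 (Sharpness).** *For every PSD $\Sigma_\star\ne0$, every $r\le d$ and every $\alpha\in(0,2)$, there is a step of (4) with $B_0\ne Y_0$ for which (5) is an equality.*

## 5 Conclusion

An ITSPACE step selects an optimal coupling and moves the factor toward the least-squares fit for that coupling. Sufficient descent follows by evaluating the same coupling at the old and new factors. This comparison works directly with the definition of $W_2$, treats all ranks and all certificates alike, and gives the best possible constant.

## References

Afham, A. Projected Riemannian gradient descent for the Bures–Wasserstein barycenter: Dimension-independent linear convergence at unit step size. arXiv:2609.03762, 2026.

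Álvarez-Esteban, P. C., del Barrio, E., Cuesta-Albertos, J. A., and Matrán, C. A fixed-point approach to barycenters in Wasserstein space. *J. Math. Anal. Appl.*, 441:744–762, 2016.

Bhatia, R., Jain, T., and Lim, Y. On the Bures–Wasserstein distance between positive definite matrices. *Expositiones Mathematicae*, 37:165–191, 2019.

Chen, Y., Telgarsky, M., Zhang, C., Bailey, B., Hsu, D., and Peng, J. A gradual, semi-discrete approach to generative network training via explicit Wasserstein minimization. *ICML*, 2019.

Dowson, D. C. and Landau, B. V. The Fréchet distance between multivariate normal distributions. *J. Multivariate Anal.*, 12:450–455, 1982.

*Generative couplings via majorization-minimization.* arXiv:2612.10032, 2026.

Maunu, T., Le Gouic, T., and Rigollet, P. Bures-Wasserstein barycenters and low-rank matrix recovery. *AISTATS*, 2023. Numbering follows arXiv:2210.14671.

Na, W. and Dy, J. ITSPACE: Monotone Gaussian optimal transport updates. *ICML*, 2026. arXiv:2606.30523.

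Olkin, I. and Pukelsheim, F. The distance between two random vectors with given dispersion matrices. *Linear Algebra Appl.*, 48:257–263, 1982.

Pham Dinh, T. and Le Thi, H. A. Convex analysis approach to d.c. programming: Theory, algorithms and applications. *Acta Math. Vietnamica*, 22:289–355, 1997.

Rotaru, T., Patrinos, P., and Glineur, F. Improved convergence rates for the difference-of-convex algorithm. arXiv:2403.16864, 2024.

## A Proofs and Derivations

### A.1 Sufficient Descent from a Single Coupling

*Proof of Theorem 4.1.* Let $z\sim\mathcal N(0,I_r)$ and $g\sim\mathcal N(0,I_d)$ have any joint law, and put $Q=\mathbb E[gz^\top]$. For each factor $Y$, the pair $(Yz,Sg)$ couples $\mathcal N(0,YY^\top)$ with $\mathcal N(0,\Sigma_\star)$ at cost

$$\mathbb E\|Yz-Sg\|^2=\|Y\|_F^2+\operatorname{tr}\Sigma_\star-2\langle Q,SY\rangle. \tag{6}$$

Every coupling $(x,v)$ of these two laws arises in this way: given $(x,v)$, draw $z$ from $\mathcal N(0,I_r)$ conditioned on $Yz=x$, and $g$ from $\mathcal N(0,I_d)$ conditioned on $Sg=v$.

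The matrices $Q$ that occur are exactly the contractions. Indeed, the covariance $\begin{pmatrix}I_r&Q^\top\\ Q&I_d\end{pmatrix}$ of $(z,g)$ is PSD exactly when $QQ^\top\preceq I_d$, and every PSD matrix is the covariance of a centered Gaussian vector.

Hence there is a pair $(z,g)$ with $Q=Q_k$, and by (4) its cost (6) at $Y_k$ equals $F(Y_k)$. The cost of the same pair at $Y_{k+1}$ is at least $F(Y_{k+1})$. Subtracting, and using $SQ_k=B_k$,

$$
\begin{aligned}
F(Y_k)-F(Y_{k+1})
&\ge\|Y_k\|_F^2-\|Y_{k+1}\|_F^2+2\langle B_k,\,Y_{k+1}-Y_k\rangle\\
&=\langle Y_{k+1}-Y_k,\ 2B_k-Y_k-Y_{k+1}\rangle\\
&=\alpha(2-\alpha)\|B_k-Y_k\|_F^2,
\end{aligned}
\tag{7}
$$

because $Y_{k+1}-Y_k=\alpha(B_k-Y_k)$. ∎

**Remark A.1 (The Conditional Draw).** The conditioning above can be written explicitly for any rank. Let $Y^\dagger$ be the pseudoinverse, let $P=Y^\dagger Y$ be the projection onto the row space, and take $w\sim\mathcal N(0,I_r)$ independent of $(x,v)$. Then $z=Y^\dagger x+(I_r-P)w$ is centered Gaussian with covariance $P+(I_r-P)=I_r$. Also $Yz=x$ almost surely, since $x$ lies in the range of $Y$. The same construction with $S$ gives $g$.

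### A.2 Inexact Certificate Bound

*Proof of Proposition 4.2.* Choose $(z,g)$ with $\mathbb E[gz^\top]$ equal to the given contraction. By (6), its cost at $Y_k$ is at most $F(Y_k)+2\varepsilon_k$. Thus (7) holds with $2\varepsilon_k$ added to its left side. ∎

### A.3 The Equality Case

*Proof of Proposition 4.3.* Appendix A.1 shows that

$$F(Y)=\|Y\|_F^2+\operatorname{tr}\Sigma_\star-2\max_{\|Q\|_2\le1}\langle Q,SY\rangle. \tag{8}$$

Let $U=[u_1,\dots,u_r]$ contain orthonormal eigenvectors of $\Sigma_\star$ for its $r$ largest eigenvalues $\lambda_1,\dots,\lambda_r$. Put $T=SU$ and $\tau=\|T\|_F^2=\sum_{i\le r}\lambda_i>0$. For $t>0$ and a contraction $Q$ with columns $q_i$,

$$\langle Q,S(tT)\rangle=t\sum_{i\le r}\lambda_i\,q_i^\top u_i\le t\tau,$$

with equality at $Q=U$. Therefore $F(tT)=(t-1)^2\tau+\operatorname{tr}\Sigma_\star-\tau$.

Take $Y_0=2T$ and $Q_0=U$. Then $B_0=T$ and $Y_1=(2-\alpha)T$, so

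$$F(Y_0)-F(Y_1)=\big(1-(1-\alpha)^2\big)\tau=\alpha(2-\alpha)\|B_0-Y_0\|_F^2.\qquad∎$$

### A.4 Agreement with the Closed Form

None of the proofs above uses this subsection. It confirms that $F$ is the function obtained from (3), including at singular covariances.

Write $SY=\sum_i\sigma_i a_ib_i^\top$ for a singular value decomposition. Every contraction satisfies $\langle Q,SY\rangle=\sum_i\sigma_i\,a_i^\top Qb_i\le\sum_i\sigma_i$, with equality at $Q=\sum_i a_ib_i^\top$. Since $\sum_i\sigma_i=\operatorname{tr}(SYY^\top S)^{1/2}$, expressions (8) and (3) agree for $X=YY^\top$.

If (3) is taken as the definition of the objective, this calculation gives (8) without probability. The proof of Theorem 4.1 is then the single display (7), since $Q_k$ attains the maximum in (8) at $Y_k$ and is feasible at $Y_{k+1}$.
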